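# EXHAUSTIVE EVALUATION IS OPTIMAL BEYOND THE GREEDY RATIO: THE QUERY COMPLEXITY OF ENSEMBLE SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A nearly best model among $m$ candidates can be found with a constant number of evaluations per model. We ask whether the same holds for an ensemble of $k$ models, which solves a task when any member does. We charge for each model-task evaluation and allow arbitrary adaptivity, reuse of tasks, and computation. The answer changes exactly at the greedy ratio $\alpha_k=1-(1-1/k)^k$. Suppose that $k\ge2$, that $m\ge k^4$ is large, and that the best ensemble solves at least half the tasks. For every $\alpha\in[\alpha_k,1)$, finding an $\alpha$-optimal ensemble with confidence $1-\delta$ takes $\Theta\big(m(k\log m+\log(1/\delta))/(1-\alpha)^2\big)$ evaluations. Evaluating every model on every task is therefore minimax optimal. For $\alpha\ge1/2$ at any fixed distance below $\alpha_k$, the cost drops to $\Theta(m(k+\log(1/\delta)))$, and a polynomial-time algorithm attains it. The lower bound rests on a second-moment method that survives adaptive sampling. For fixed $k$, the method also shows that a symmetric aggregation rule avoids the factor $\log m$ only if it is additive. It answers a question of Castro, Lugosi and Savalle on adaptive correlation detection for small correlated sets.

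## 1 INTRODUCTION

Suppose every model in a large pool answers half of all questions correctly. Two models that err independently cover three quarters of the questions, while two that never err together cover all of them. Accuracy scores cannot tell these pairs apart. Finding the second pair requires running models on common questions, and every run has a cost.

Anonymous (2026) asks how many evaluations ensemble selection requires. That paper finds the exact number of *sampled tasks* needed on a fixed instance as the error probability vanishes, assuming every model is run on every task. It leaves open whether all those runs are necessary. For a single model they are not: median elimination discards weak candidates early and removes the factor $\log m$ that exhaustive evaluation pays (Even-Dar et al., 2006). For ensembles, exhaustive evaluation pays a factor $\log\binom mk$. *How much of this can an adaptive evaluator save?*

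**Our contributions.** We determine the minimax number $Q^*$ of model-task evaluations needed to reach a fraction $\alpha$ of the optimal coverage. For $k\ge2$ and large pools with $m\ge k^4$,

$$
Q^*\asymp
\begin{cases}
m\,\big(k+\log\frac1\delta\big) & \text{if } \alpha\ge\frac12 \text{ is bounded away from } \alpha_k \text{ from below},\\[4pt]
m\,\big(k\log m+\log\frac1\delta\big)/(1-\alpha)^2 & \text{if } \alpha_k\le\alpha<1 .
\end{cases}
$$

We first prove the lower bounds (Section 3). From the greedy ratio upward, adaptivity saves at most an absolute constant factor in the worst case. This includes strategies that eliminate candidates, concentrate on missed tasks, or return to stored tasks. The previous worst-case lower bound for additive error $\varepsilon$ was $\Omega(m/\varepsilon^2)$, a factor $k\log m$ short.

We then give a polynomial-time algorithm that reaches $\alpha_k\mathrm{OPT}_k-\varepsilon$ with $O(m(k+\log(1/\delta))/\varepsilon^2)$ evaluations, for all $m$ and $k$ (Section 4). For $k=1$ this is the median-elimination bound.

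Finally, we describe the transition between the two regimes and extend the lower bound beyond coverage (Section 5). For fixed $k$, every non-additive symmetric rule, including majority vote, costs $\Theta(m\log m/\varepsilon^2)$ evaluations.

**Related Work.** Three lines of work are closest.

*Ensemble and committee selection.* We use the query model of Neoh et al. (2026). They prove the exhaustive upper bound, a lower bound of $\Omega(m/\varepsilon^2)$ for $k=1$, and gap-dependent bounds for a greedy method. For approval ballots, Lindeboom et al. (2026) approach the ratio $1-1/e$ with $O(mk\log(mk/\delta))$ queries at fixed accuracy and show that $\Omega(m)$ are needed. Our algorithm removes the dependence on $\log m$ from these upper bounds. It borrows lazy evaluation from Minoux (1978) and growing sample sizes from median elimination.

*Barriers at the greedy ratio.* Greedy attains $\alpha_k$ with exact values (Nemhauser et al., 1978). Barriers at this ratio or its limit are known for value queries to submodular functions (Nemhauser & Wolsey, 1978), for running time (Feige, 1998), and for streaming memory (McGregor & Vu, 2019). The idea of hiding a partition among independent sets comes from this literature. Simchowitz et al. (2016) hide a dependent group among independent arms when only $k$ arms are observed per round. These bounds do not apply here, because $m$ evaluations on one task inform all ensembles at once.

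*Adaptive search for dependence.* Liu & Bubeck (2014) give adaptive algorithms for finding correlated arms and ask for adaptive lower bounds. Castro et al. (2014) prove an adaptive lower bound for detecting a correlated $k$-set. It lacks the logarithm in their upper bound, and they ask whether it is loose. Such bounds compare the null hypothesis with one alternative at a time. We instead adapt the classical second-moment method for mixtures (Ingster & Suslina, 2003) to adaptive queries.

## 2 PRELIMINARIES

**Ensembles.** The models are $[m]$, and $\mathcal S_k$ is the family of $k$-subsets. A task $d$ has outcomes $u(d,c)\in\{0,1\}$ for $c\in[m]$. The outcome vectors of tasks $d=1,2,\dots$ are i.i.d. from an unknown law $P$. The coverage $v(S)$ is the probability that some member of $S$ succeeds, and $\mathrm{OPT}_k:=\max_{S\in\mathcal S_k}v(S)$. We write $\alpha_k:=1-(1-1/k)^k$, so $1-1/e<\alpha_k\le3/4$ for $k\ge2$. Logarithms are natural. The Bernoulli divergence satisfies $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

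**Adaptive evaluations.** An *evaluation* reveals one entry $u(d,c)$. A strategy chooses each pair $(d,c)$ using all earlier answers and a random seed. It may revisit any task. It finally outputs $\widehat S\in\mathcal S_k$.

**Query complexity.** Let $Q^*(m,k,\alpha,\delta)$ be the least budget $Q$ for which some strategy makes at most $Q$ evaluations and satisfies
$$\Pr[v(\widehat S)\ge\alpha\,\mathrm{OPT}_k]\ge1-\delta\qquad\text{for every } P \text{ with } \mathrm{OPT}_k\ge\tfrac12 .$$
Some lower bound on $\mathrm{OPT}_k$ is needed, since successes could otherwise be arbitrarily rare. Throughout, $\delta\le1/4$. Constants are absolute unless a subscript indicates otherwise.

**Exhaustive evaluation.** Run every model on $O(\varepsilon^{-2}(\log\binom mk+\log(1/\delta)))$ tasks and return the empirical optimum. With probability $1-\delta$ this has additive error at most $\varepsilon$, by Hoeffding's inequality and a union bound (Neoh et al., 2026, Theorem 4.1). Taking $\varepsilon=(1-\alpha)/2$ gives
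$$Q^*=O\!\left(\frac{m\,(k\log m+\log(1/\delta))}{(1-\alpha)^2}\right).\tag{1}$$

## 3 INFORMATION-THEORETIC LIMITS OF ADAPTIVE EVALUATION

We first give a general criterion under which a dependent group of models stays hidden (Section 3.1). We apply it to complementary models (Section 3.2), and then treat independent models (Section 3.3).

### 3.1 A GENERAL CRITERION FOR HIDING A DEPENDENT GROUP

Fix a law $\nu$ on outcomes and a law $\pi$ on $k$-tuples with density $f$ relative to $\nu^k$. Let $L:=\lfloor m/k\rfloor$, and take disjoint groups $G_1,\dots,G_k$ of $L$ models each. A *transversal* $\sigma$ contains one model from each group. Under $P_0$, all outcomes are independent with law $\nu$. Under $P_\sigma$, the models in $\sigma$ have joint law $\pi$ and the others are unchanged.

Fix a strategy with budget $Q$. We condition on its seed and assume that it makes exactly $Q$ distinct evaluations. Fix an integer $K\ge1$. Call $\sigma$ *saturated* if at least $K$ evaluations fall on its members. Let $\tau_\sigma$ be the time of the $K$-th such evaluation, or $Q$ if there is none.

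For $a\in\sigma$, define $F_{\sigma,a}$ as follows. If $\sigma$ is saturated, it is the fraction of those first $K$ evaluations that went to $a$. Otherwise it is $\mathbf 1\{a\in\widehat S\}$. The transcript up to $\tau_\sigma$ determines $F_{\sigma,a}$, and
$$\mathbf 1\{\sigma\text{ is saturated or }\widehat S\cap\sigma\ne\varnothing\}\le\sum_{a\in\sigma}F_{\sigma,a}.\tag{2}$$

A strategy can correlate the likelihood ratios of two transversals that share only one model $a$, by choosing the tasks on which it evaluates $a$. We remove this freedom by including all outcomes of $a$ in the likelihood.

Suppose the marginal of $\pi$ at $a$ is $\nu$. For each task $d$, take the entries of $\sigma$ seen by time $\tau_\sigma$, together with $u(d,a)$ *whether or not it was seen*. Let $\ell_d$ be the corresponding marginal of $f$, evaluated at these entries. The *anchored likelihood ratio* is
$$\Lambda_\sigma^a:=\prod_d\ell_d .$$
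Tasks on which no member of $\sigma$ was evaluated contribute a factor $1$. Integrating out the unseen entries of $a$ gives the ordinary likelihood ratio of the stopped transcript. Hence, for every bounded $F$ determined by the transcript up to $\tau_\sigma$,
$$\mathbb E_\sigma F=\mathbb E_0[\Lambda^a_\sigma F].\tag{3}$$

**Lemma 3.1.** *Let $L\ge\max\{k^3,100k\}$ and $Q\le KL/100$. Let $\Lambda^a_\sigma$ be any nonnegative random variables with mean one under $P_0$ such that, for all $\sigma,\sigma'$ and $a\in\sigma\cap\sigma'$,*
$$\mathbb E_0[\Lambda^a_\sigma\Lambda^a_{\sigma'}]\le L^{j/4},\qquad j:=|\sigma\cap\sigma'|-1.\tag{4}$$
*Then $M_a:=\operatorname{avg}_{\sigma\ni a}\Lambda^a_\sigma$ has variance at most $2kL^{-3/4}$, and*
$$\operatorname{avg}_\sigma\sum_{a\in\sigma}\mathbb E_0[\Lambda^a_\sigma F_{\sigma,a}]\le0.22 .$$

*Proof sketch.* Two random transversals through $a$ rarely meet again, so $M_a$ is nearly constant. Under $P_0$, few models are output or heavily evaluated. Appendix A.1 gives the proof.

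Together with (2) and (3), the lemma says that the strategy outputs *even one* member of a random $\sigma$ with probability at most $0.22$. The next lemma verifies (4) for any $\pi$ with square-integrable density, though without the best dependence on $k$.

**Lemma 3.2.** *Suppose the marginal of $\pi$ at $a$ is $\nu$, and let $W:=\int f^2\,d\nu^k<\infty$. Then $\mathbb E_0[\Lambda^a_\sigma\Lambda^a_{\sigma'}]$ equals $1$ if $j=0$, and is at most $W^K$ for every $j$. In particular, (4) holds when $K\log W\le\frac14\log L$.*

The proof is in Appendix A.2.

### 3.2 THE COST OF FINDING COMPLEMENTARY MODELS

Let $\nu=\mathrm{Bernoulli}(1/k)$, and for $\theta\in(0,1]$ let
$$\pi_\theta:=(1-\theta)\,\nu^k+\theta\,\mathrm{Unif}\{e_1,\dots,e_k\}.$$
With probability $\theta$, a task is assigned to exactly one hidden model. Every model in the pool has accuracy $1/k$. An ensemble that avoids $\sigma$ has coverage $\alpha_k$, whereas $\sigma$ has coverage $\alpha_k+\theta(1-\alpha_k)$.

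**Lemma 3.3.** *For $\pi=\pi_\theta$ and $k\ge2$, every strategy satisfies $\mathbb E_0[\Lambda^a_\sigma\Lambda^a_{\sigma'}]\le\exp(768\,\theta^2jK/k^2)$.*

*Proof sketch.* An entry shared by $\sigma$ and $\sigma'$ correlates the two ratios appreciably only after its task has shown a success or many failures. Reaching that state takes about $k$ evaluations. A potential function charges the correlation to those evaluations. Appendix A.3 gives the proof.

**Theorem 3.1.** *There are constants $c,m_0>0$ such that, for $k\ge2$, $m\ge\max\{k^4,m_0\}$ and $\alpha\in[\alpha_k,1)$,*
$$Q^*\ge c\,\frac{mk\log m}{(1-\alpha)^2}.$$

*Proof sketch.* Take $\theta\asymp1-\alpha$ and $K\asymp k^2\log L/\theta^2$ in Lemmas 3.1 and 3.3. Appendix A.4 gives the proof.

### 3.3 THE COST OF FINDING INDEPENDENT MODELS

A second bound holds on both sides of $\alpha_k$ and supplies the dependence on $\delta$.

**Proposition 3.1.** *There is a constant $c>0$ such that, for $k\ge2$, $m\ge2048k$ and $\alpha\in[1/2,1)$,*
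$$Q^*\ge c\,\frac{m\,(k+\log(1/\delta))}{(1-\alpha)^2}.$$

The proof, in Appendix A.5, is a bandit change of measure in the style of Mannor & Tsitsiklis (2004).

## 4 GREEDY ENSEMBLE CONSTRUCTION WITHOUT THE LOGARITHM

Greedy selection does not need accurate estimates for all $m$ models. Underestimates matter only in total, over the $k$ members of an optimal ensemble. Overestimates can be caught by checking a model more carefully when it is about to be chosen.

Given $\varepsilon\in(0,1)$, put
$$b:=\varepsilon/13,\qquad n:=\big\lceil10\,(k+\log(1/\delta))/b^2\big\rceil,\qquad b_h:=2^{-h}b,\qquad n_h:=8^hn .$$
Let $H\ge0$ be the least integer with $8^H\ge\log(em/k)$. Draw a *benchmark* of $n_H$ tasks without evaluating anything.

Give each model-task pair an independent uniform label in $[0,1]$. The *level-$h$ sample* of model $c$ consists of the benchmark tasks whose label for $c$ is at most $8^{h-H}$. These samples are nested, have expected size $n_h$, and are independent across models. Level $H$ is the whole benchmark. For a current ensemble $S$, define
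$$\widehat y_h(c\mid S):=\frac{\#\{\text{level-}h\text{ tasks of }c\text{ that }c\text{ solves and }S\text{ misses}\}}{n_h}+\frac1k,\qquad s_h(c\mid S):=(1-4b_h)\,\widehat y_h(c\mid S).$$
The discount is larger at lower levels. A finer sample therefore lowers a model's score only if one of its estimates was unusually inaccurate.

**Algorithm 1** MULTILEVEL-GREEDY$(k,\varepsilon,\delta)$

1. Set $S\leftarrow\varnothing$. For every model $c$, set $h(c)\leftarrow0$ and evaluate $c$ on its level-$0$ sample.
2. While $|S|<k$:
   - Let $c\notin S$ maximize $\min_{h\le h(c)}s_h(c\mid S)$, with ties going to the smallest index.
   - If $h(c)=H$, add $c$ to $S$.
   - Otherwise *promote* $c$: increase $h(c)$ by one and evaluate $c$ on the new tasks in its sample.
3. Return $S$.

If the algorithm is about to exceed $42mn$ evaluations, it stops and returns an arbitrary ensemble. Members of $S$ have been evaluated on the whole benchmark, so every score in step 2 is available.

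**Theorem 4.1.** *For all $1\le k\le m$ and every $P$, Algorithm 1 makes $O(m(k+\log(1/\delta))/\varepsilon^2)$ evaluations and runs in time polynomial in $m$, $1/\varepsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$, its output satisfies $v(S)\ge\alpha_k\mathrm{OPT}_k-\varepsilon$.*

*Proof sketch.* Deleting models that have not been selected leaves the selections unchanged. This decouples their samples from the greedy path. For accuracy, it replaces a union bound over $\binom mk$ ensembles by one over the $2^k$ subsets of an optimum. For cost, it shows that few models reach high levels. Appendix B gives the proof.

## 5 THE THRESHOLD AND ITS SCOPE

We now combine the bounds and describe the approach to $\alpha_k$ from below.

**Theorem 5.1.** *There is a constant $m_0$ such that the following hold for $k\ge2$ and $m\ge\max\{k^4,m_0\}$.*

*(i) If $\alpha_k\le\alpha<1$, then $Q^*=\Theta\big(m(k\log m+\log(1/\delta))/(1-\alpha)^2\big)$.*

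*(ii) If $1/2\le\alpha<\alpha_k$, then $Q^*=\Omega\big(m(k+\log(1/\delta))\big)$ and $Q^*=O\big(m(k+\log(1/\delta))/(\alpha_k-\alpha)^2\big)$.*

*(iii) If $1/2\le\alpha<\alpha_k$, $\delta=1/4$, and $m$ is sufficiently large in terms of $k$, then $Q^*=\Theta_k\big(m\min\{(\alpha_k-\alpha)^{-2},\log m\}\big)$.*

*Proof sketch.* Only the lower bound in (iii) needs a new argument. We make the background models slightly weaker and adjust the accuracy of the anchor alone. Appendix C.1 gives the proof.

Deployed ensembles often combine answers by rules other than coverage. For a function $g:\{0,\dots,k\}\to[0,1]$, let
$$v_g(S):=\mathbb E\,g\Big(\sum_{c\in S}u(d,c)\Big).$$
Coverage, majority vote and average accuracy all have this form.

**Theorem 5.2.** *Fix $k\ge2$ and $g$. Consider finding an ensemble within $\varepsilon$ of the maximum of $v_g$ with probability $3/4$. If $g$ is affine, $O_k(m/\varepsilon^2)$ evaluations suffice. Otherwise, for all sufficiently small $\varepsilon$ and large $m$, the minimax number is $\Theta_g(m\log m/\varepsilon^2)$.*

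*Proof sketch.* Plant a dependence proportional to the non-affine part of $g$ and apply Lemma 3.2. Appendix C.2 gives the proof.

Lemmas 3.1 and 3.2 do not require binary outcomes. In the problem of Castro et al. (2014), one adaptively reads entries of i.i.d. centered Gaussian vectors in $\mathbb R^m$ with unit variances. Under the null hypothesis the coordinates are independent. Under the alternative, an unknown $k$-set has pairwise correlation $r>0$.

**Corollary 5.1.** *Let $k\ge2$, $kr\le1/2$ and $m\ge\max\{k^4,m_0\}$. Every adaptive test whose two worst-case error probabilities sum to at most $1/2$ needs a budget of $\Omega(m\log m/(k^3r^2))$ entries.*

The proof is in Appendix C.3. The lower bound of Castro et al. is $\Omega(m/(k^2r^2))$ in this regime, so it is loose whenever $k=o(\log m)$. For fixed $k$, the corollary matches the $O(m\log m/r^2)$ entries that non-adaptive sensing uses.

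## 6 CONCLUSIONS AND FUTURE WORK

The greedy ratio marks the point at which adaptive evaluation stops helping in the worst case, with no computational assumption. At any fixed distance below it, the average cost per model does not grow with the pool. At or above it, exhaustive evaluation is optimal up to a constant. Adaptive methods can still save a great deal on favorable instances, and we have not optimized constants.

Two ranges remain open. We do not determine the joint dependence on $k$ and $\alpha_k-\alpha$ just below the threshold. For $2048k\le m<k^4$, Proposition 3.1 matches exhaustive evaluation only up to a factor $\log(m/k)$.

## A OMITTED PROOFS FOR SECTION 3

### A.1 PROOF OF LEMMA 3.1

For independent uniform transversals through $a$, the overlap $j$ is $\mathrm{Binomial}(k-1,1/L)$. By (4),
$$\mathbb E_0M_a^2\le(1+L^{-3/4})^{k-1}\le1+\chi,\qquad\chi:=2kL^{-3/4}.$$
Here we used $e^x\le1+2x$ on $[0,1]$. Since $\mathbb E_0M_a=1$, the variance is at most $\chi$. Since $L\ge k^3$, we also have $k\chi\le2$.

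Let $N_a$ be the number of evaluations of $a$ in the complete run. Put $g_a:=1$ if $a\in\widehat S$, and $g_a:=\min\{1,N_a/K\}$ otherwise. Then $F_{\sigma,a}\le g_a\le1$, and $g_a$ does not depend on $\sigma$. Moreover,
$$\sum_ag_a\le k+Q/K\le L/50 .$$
Cauchy–Schwarz gives $\mathbb E_0[M_ag_a]\le\mathbb E_0g_a+\sqrt{\chi\,\mathbb E_0g_a}$. Summing over the $kL$ models in the groups and applying Cauchy–Schwarz again,
$$\operatorname{avg}_\sigma\sum_{a\in\sigma}\mathbb E_0[\Lambda^a_\sigma F_{\sigma,a}]\le\frac1L\sum_a\mathbb E_0[M_ag_a]\le\frac1{50}+\sqrt{\frac{k\chi}{50}}\le0.22 .\qquad\square$$

### A.2 PROOF OF LEMMA 3.2

**The exposure process.** Fix $\sigma,\sigma'$ and $a\in\sigma\cap\sigma'$. Run the strategy under $P_0$ and expose entries as it requests them, with one addition. Just before its first request to $\sigma\cup\sigma'$ on a task $d$, expose $u(d,a)$. The strategy sees this entry only if it asks for it, and such a request exposes nothing new. Each newly exposed entry has law $\nu$, independently of everything exposed earlier.

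Let $\ell_d$ and $\ell'_d$ be the marginal densities at the currently exposed entries of $\sigma$ and $\sigma'$ on task $d$. The products $\prod_d\ell_d$ and $\prod_d\ell'_d$ are martingales. Stopped at $\tau_\sigma$ and $\tau_{\sigma'}$, they equal $\Lambda^a_\sigma$ and $\Lambda^a_{\sigma'}$, because a density involving only $a$ equals $1$.

After $\tau:=\min\{\tau_\sigma,\tau_{\sigma'}\}$, one stopped product is constant and the other remains a martingale. All stopping times are bounded, so
$$\mathbb E_0[\Lambda^a_\sigma\Lambda^a_{\sigma'}]=\mathbb E_0\Big[\prod_d\ell_d\ell'_d\ \text{ at time }\tau\Big].\tag{5}$$

**No further overlap.** Suppose $j=0$. Exposing $u(d,a)$ changes neither product, since it comes first among the entries of $\sigma\cup\sigma'$ on its task. Any other exposure changes at most one of them. Thus $\prod_d\ell_d\ell'_d$ is a martingale, and (5) equals $1$.

**Arbitrary overlap.** By Cauchy–Schwarz it suffices to treat $\sigma'=\sigma$. Let $\Psi_d$ be the conditional expectation of $f^2/W$ on task $d$, given the exposed entries. It equals $1$ on untouched tasks, and $\prod_d\Psi_d$ is a martingale. Jensen's inequality gives $\ell_d^2\le W\Psi_d$. At most $K$ tasks have exposed entries in $\sigma$ by time $\tau_\sigma$. Hence $(\Lambda^a_\sigma)^2\le W^K\prod_d\Psi_d$, and taking expectations finishes the proof. $\square$

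### A.3 PROOF OF LEMMA 3.3

**Marginal densities.** Put $p:=1/k$. On $t$ coordinates containing $z$ successes, the marginal density of $\pi_\theta$ is $1-\theta+\theta\varphi(t,z)$, where
$$\varphi(t,0)=\frac{1-tp}{(1-p)^t},\qquad\varphi(t,1)=\frac1{(1-p)^{t-1}},\qquad\varphi(t,z)=0\quad(z\ge2).$$
For $t\le k-1$, the effect of one more entry is $D:=\varphi(t+1,z+1)-\varphi(t+1,z)$. This equals $tp/(1-p)^{t+1}$ if $z=0$, equals $-(1-p)^{-t}$ if $z=1$, and vanishes otherwise. Since $(1-p)^{-k}\le4$,
$$|D|\le4tp\ \text{ if }z=0,\qquad|D|\le4\ \text{ always}.\tag{6}$$

**The potential.** Use the exposure process of Appendix A.2, and let $J:=(\sigma\cap\sigma')\setminus\{a\}$. For a task $d$, define:

- $t_d$, the number of exposed entries in $\sigma\cup\sigma'$;
- $r_d\le j$, the number of unexposed entries in $J$;
- $h_d:=1$ if a success has been exposed in $\sigma\cup\sigma'$, and $h_d:=\min\{1,2t_dp\}$ otherwise.

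Set
$$\Phi_d:=\ell_d\ell'_d+16\,\theta^2p\,r_dh_d .$$
Then $\Phi_d\ge\ell_d\ell'_d$, and $\Phi_d=1$ on untouched tasks.

**One exposure.** Consider exposing an entry of $\sigma\cup\sigma'$ on task $d$. Each of $\ell_d$ and $\ell'_d$ has zero expected change. The expected change of their product is therefore the covariance of their increments.

This covariance is zero if the entry lies in only one transversal. It is also zero if the entry belongs to $a$, since then $t_d=0$ and $D=0$. For an entry in $J$, it equals $\theta^2p(1-p)DD'$, where $D$ and $D'$ refer to $\sigma$ and $\sigma'$. By (6), both $|D|$ and $|D'|$ are at most $4h_d$. Thus
$$\mathbb E\,\Delta(\ell_d\ell'_d)\le16\,\theta^2p\,h_d\,\mathbf 1\{\text{the entry is in }J\}.$$
Since $h_d$ never decreases,
$$\Delta(r_dh_d)\le-h_d\,\mathbf 1\{\text{the entry is in }J\}+j\,\Delta h_d .$$
The indicator terms cancel in $\Phi_d$, leaving $\mathbb E\,\Delta\Phi_d\le16\,\theta^2p\,j\,\mathbb E\,\Delta h_d$.

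If $h_d=1$, the right side is zero. Suppose $h_d<1$. The new entry is a success with probability $p$, and a failure raises $h_d$ by at most $2p$, so $\mathbb E\,\Delta h_d\le3p$. Also, fewer than $k/2$ entries have been exposed and all are failures. Hence $\ell_d,\ell'_d\ge1/2$ and $\Phi_d\ge1/4$. In both cases,
$$\mathbb E\,\Delta\Phi_d\le\lambda\Phi_d,\qquad\lambda:=192\,\theta^2j/k^2 .$$

**All exposures.** Let $T$ count the exposures in $\sigma\cup\sigma'$ so far. Each changes only one factor $\Phi_d$, and other exposures change none. So $(1+\lambda)^{-T}\prod_d\Phi_d$ is a nonnegative supermartingale starting at $1$.

By time $\tau$, the strategy has made at most $2K$ requests to $\sigma\cup\sigma'$. Each causes at most two exposures, so $T\le4K$. By (5),
$$\mathbb E_0[\Lambda^a_\sigma\Lambda^a_{\sigma'}]\le(1+\lambda)^{4K}\le\exp(768\,\theta^2jK/k^2).\qquad\square$$

### A.4 PROOF OF THEOREM 3.1

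Put $\theta:=\min\{1,4(1-\alpha)\}$. We claim that $\alpha\,v(\sigma)\ge\alpha_k$ under $P_\sigma$. If $\theta=1$, then $v(\sigma)=1$ and the claim is $\alpha\ge\alpha_k$. Otherwise $1-\alpha_k\ge1/4$ gives $v(\sigma)\ge\alpha_k+1-\alpha$, so
$$\alpha\,v(\sigma)-\alpha_k\ge(1-\alpha)(\alpha-\alpha_k)\ge0 .$$

Let $K:=\lfloor k^2\log L/(3072\,\theta^2)\rfloor$. We have $L\ge k^3$ and $L\ge m^{3/4}/2$. For large $m_0$, it follows that $L\ge100k$ and $K\ge1$. Lemma 3.3 gives (4).

Suppose $Q\le KL/100$. By Lemma 3.1, (2) and (3), the output meets a uniformly random $\sigma$ with probability at most $0.22$. This holds for each seed, hence for randomized strategies.

Now lower the accuracy of every model outside $\sigma$ by a positive amount $\zeta\le\min\{1/k,1/(100Q)\}$. Under the natural coupling, the transcript changes with probability at most $Q\zeta\le0.01$. In the new instance, $\mathrm{OPT}_k\ge v(\sigma)\ge1/2$. Every ensemble avoiding $\sigma$ has coverage strictly below $\alpha_k\le\alpha\,\mathrm{OPT}_k$. For some $\sigma$, the strategy therefore succeeds with probability at most $0.23$. Hence
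$$Q^*>KL/100=\Omega\big(mk\log m/(1-\alpha)^2\big).\qquad\square$$

### A.5 PROOF OF PROPOSITION 3.1

Use the same groups, with $L\ge2048$, and put $\gamma:=2(1-\alpha)\le1$. All models are now independent. Members of $\sigma$ have accuracy $p_1:=1-e^{-1/k}$, and the others have accuracy $p_0:=1-e^{-(1-\gamma)/k}$. Then $\mathrm{OPT}_k=1-1/e$.

An ensemble with at most $k/8$ members of $\sigma$ has approximation ratio at most
$$\frac{1-e^{-1+7\gamma/8}}{1-e^{-1}}\le1-\frac{7\gamma}{8(e-1)}<\alpha .$$
A correct strategy must therefore achieve $|\widehat S\cap\sigma|>k/8$ with probability at least $1-\delta$. Since $p_1-p_0\le\gamma/k$ and $p_1(1-p_1)\ge1/(3k)$, we have $\mathrm{kl}(p_0,p_1)\le\kappa:=3\gamma^2/k$.

**The term in $k$.** Draw $\sigma$ uniformly and put $\beta:=1/64$. Call $G_i$ *light* if it receives at most $\beta^2L/\kappa$ evaluations and contains at most $\beta L$ members of $\widehat S$. Let $E_i$ be the event that $G_i$ is light and its hidden model $\sigma_i$ is output.

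To bound $\Pr[E_i]$, halt the strategy just before it exceeds the evaluation limit in $G_i$. Compare with the instance in which $\sigma_i$ has accuracy $p_0$. That instance does not depend on $\sigma_i$. On average over $\sigma$, it gives $E_i$ probability at most $\beta$, and the divergence between the two transcript laws is at most $\beta^2$. Pinsker's and Jensen's inequalities give $\Pr[E_i]\le2\beta$.

Counting the groups that are not light,
$$\frac{3k}{32}\le\mathbb E|\widehat S\cap\sigma|\le2\beta k+\frac k{\beta L}+\frac{Q\kappa}{\beta^2L}\le\frac{2k}{32}+\frac{Q\kappa}{\beta^2L}.$$
Thus $Q=\Omega(kL/\kappa)=\Omega(mk/\gamma^2)$.

**The term in $\delta$.** Run the strategy with all accuracies equal to $p_0$, and fix $L$ disjoint transversals. At most $L/2$ of them receive more than $2Q/L$ evaluations in expectation. At most $16$ have $\Pr[|\widehat S\cap\sigma|>k/8]>1/2$. Choose $\sigma$ of neither kind.

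The event $|\widehat S\cap\sigma|\le k/8$ has probability at least $1/2$ in this run, and at most $\delta$ when $\sigma$ is planted. The chain rule and data processing give
$$2\kappa Q/L\ge\tfrac12\log(1/\delta)-\log2 .$$
Combining the two bounds proves the proposition. $\square$

## B OMITTED PROOFS FOR SECTION 4

### B.1 A MAXIMAL INEQUALITY

**Lemma B.1.** *Sample each element of a finite set independently with probability $r$. For a fixed nested family of subsets, let $Z_i$ be the number of sampled elements in the $i$-th subset, and let $\mu_i:=\mathbb EZ_i$. For $\beta\in(0,1]$, $x>0$ and either choice of sign,*
$$\Pr[\exists i:\ \pm(Z_i-\mu_i)\ge\beta\mu_i+x]\le e^{-\beta x}.$$

*Proof.* A Bernoulli$(r)$ variable $\xi$ satisfies $\mathbb Ee^{\pm\beta(\xi-r)}\le e^{r\beta^2}$. Order the subsets by inclusion. Then $\exp(\pm\beta(Z_i-\mu_i)-\beta^2\mu_i)$ is a nonnegative supermartingale with mean at most $1$, and Ville's inequality applies. $\square$

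### B.2 PROOF OF THEOREM 4.1

The budget holds by construction, and the loop runs at most $mH+k$ times. We analyze the run without the cutoff. We show that it is accurate and stays within the budget, except on three events of probability at most $\delta/3$ each. Write $w:=nb^2/k\ge10$, and fix an optimal ensemble $S^*$.

**The benchmark.** Let $\widehat v$ denote coverage on the benchmark. By Hoeffding's inequality, $|\widehat v-v|\le b$ on all of $\mathcal S_k$, except with probability $2\binom mke^{-2n_Hb^2}\le\delta/3$. From now on, condition on the benchmark, so that only the labels are random. Put
$$y(c\mid S):=\widehat v(S\cup\{c\})-\widehat v(S)+\frac1k,\qquad s(c\mid S):=\min_{h\le H}s_h(c\mid S).$$
Since $\widehat y_H=y$, we have $s\le y$.

**Deleting unselected models.** The provisional score in step 2 is at least $s(c\mid S)$, with equality at level $H$. If the current leader's provisional score equals its full score $s$, then the leader maximizes $s(\cdot\mid S)$ under the same tie-breaking rule. So the algorithm always selects this maximizer. Let $S_0\subset\dots\subset S_k$ be the resulting path.

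The function $s(c\mid\cdot)$ depends only on the labels of $c$. For a fixed set $A$ of models, let $S_i^{-A}$ be the path obtained with $A$ deleted, for as long as candidates remain. This path is independent of the labels of $A$, and
$$A\cap S_i=\varnothing\quad\Longrightarrow\quad S_t=S_t^{-A}\ \text{ for all }t\le i.\tag{7}$$

**Accuracy.** Define the shortfall
$$e(c\mid S):=\max\Big\{0,\ (1-b)\,y(c\mid S)-\min_h\widehat y_h(c\mid S)\Big\}.$$
For fixed $S$ and $x>0$, Lemma B.1 with $\beta=b$ gives
$$\Pr[e(c\mid S)\ge x]\le\sum_he^{-bn_h(x+b/k)}\le e^{-bnx}\sum_he^{-8^hw}\le e^{-bnx}.$$
Hence $\mathbb E\exp(bn\,e(c\mid S)/2)\le2$.

Fix $A\subseteq S^*$ and $i<k$. Given $S_i^{-A}$, the shortfalls of the members of $A$ are independent, so
$$\Pr\Big[\sum_{c\in A}e(c\mid S_i^{-A})>b\Big]\le2^ke^{-nb^2/2}.$$
A union bound over $(A,i)$ costs $k4^ke^{-nb^2/2}\le\delta/3$. Outside that event, (7) with $A=S^*\setminus S_i$ gives
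$$\sum_{c\in S^*\setminus S_i}e(c\mid S_i)\le b\qquad\text{for every }i<k .$$

Let $g_i:=\widehat v(S_{i+1})-\widehat v(S_i)$. The selected model maximizes $s$ and has $s\le y$. Thus, for $c\in S^*\setminus S_i$,
$$g_i+1/k\ge s(c\mid S_i)\ge(1-5b)\,y(c\mid S_i)-e(c\mid S_i).$$
For $c\in S^*\cap S_i$, we have $g_i+1/k\ge1/k=y(c\mid S_i)$. Summing over $S^*$ and using submodularity,
$$kg_i+1\ge(1-5b)\big(\widehat v(S^*)-\widehat v(S_i)+1\big)-b .$$
Therefore $kg_i\ge\widehat v(S^*)-11b-\widehat v(S_i)$. Iterating gives $\widehat v(S_k)\ge\alpha_k(\widehat v(S^*)-11b)$, and so $v(S_k)\ge\alpha_k\mathrm{OPT}_k-13b$.

**Cost.** Call level $h$ *bad* for $c$ if its sample has more than $2n_h$ tasks, or if
$$|\widehat y_h(c\mid S_i)-y(c\mid S_i)|>b_h\,y(c\mid S_i)\quad\text{for some }i<k .$$
Level $H$ is never bad. If neither of two levels $h<h'$ is bad, then along the path
$$s_h\le(1-3b_h)\,y<(1-5b_{h'})\,y\le s_{h'} .$$

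Consider a model that is never selected. It can be promoted from level $h$ only when its provisional score exceeds its full score. This requires $s_{h'}<s_h$ for some $h'>h$, so some level at least $h$ is bad. If the model has no bad level, it therefore costs at most $2n$ evaluations. If its highest bad level is $h$, it never passes level $h+1$. Since its samples are nested, it then costs at most $2n_{h+1}=16n_h$.

Let $B_h$ count the never-selected models for which level $h$ is bad. Along any fixed path, the sets of tasks solved by $c$ and missed by $S_i$ are nested. Lemma B.1 therefore bounds the probability that level $h$ is bad, for a fixed path, by
$$2e^{-b_h^2n_h/k}+e^{-n_h/4}\le3e^{-2^hw}.$$
Apply (7) to each set $A$ of $t:=\lceil m16^{-h}\rceil$ models. Their labels are independent of one another and of the path with $A$ deleted. Using $\binom mt\le(em/t)^t$ and $w\ge10$,
$$\Pr[B_h\ge t]\le\big(3e\cdot16^he^{-2^hw}\big)^t\le e^{-2^{h-1}wt}\le e^{-wm8^{-h}/2}.$$

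If $H\ge1$, then $8^{H-1}<\log(em/k)\le m/k$. The sum of these probabilities over $h<H$ is thus at most $2e^{-wk/2}\le\delta/3$. Outside this event, $B_h<m16^{-h}$ for every $h<H$. The selected models cost $kn_H\le8mn$, so the total is at most
$$8mn+2mn+\sum_{h<H}16\,n_h\cdot m16^{-h}\le42mn .$$
The cutoff is then never triggered, which completes the proof. $\square$

## C OMITTED PROOFS FOR SECTION 5

### C.1 PROOF OF THEOREM 5.1

Part (i) follows from (1), Theorem 3.1 and Proposition 3.1. Part (ii) follows from Proposition 3.1 and Theorem 4.1 with $\varepsilon=(\alpha_k-\alpha)/2$. The upper bound in (iii) is the smaller of (1) and the bound in (ii).

For the lower bound in (iii), put $\eta:=\alpha_k-\alpha$. If $\eta>1/(100\sqrt k)$, Proposition 3.1 suffices. Otherwise let $p_0:=(1-3\eta)/k$, $\nu:=\mathrm{Bernoulli}(p_0)$ and $\pi:=\mathrm{Unif}\{e_1,\dots,e_k\}$. Under $P_\sigma$ the optimum is $1$. An ensemble avoiding $\sigma$ has coverage
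$$1-(1-p_0)^k\le\alpha_k-3\eta(1-1/k)^{k-1}<\alpha .$$

The marginals of $\pi$ differ from $\nu$, so we correct one at a time. Let $\pi^i$ give mass $p_0$ to $e_i$ and divide the rest equally among the other unit vectors. Its $i$-th marginal is $\nu$, and
$$D_{\mathrm{KL}}(\pi^i\|\pi)=\mathrm{kl}(p_0,1/k)\le18\eta^2/k .$$
Since $1/(2k)\le p_0\le1/2$, the second moment of its density is at most some $W_k\ge2$ depending only on $k$.

For $a\in\sigma\cap G_i$, define $\Lambda^a_\sigma$ using $\pi^i$. Take
$$K:=\Big\lfloor\min\Big\{\frac{\log L}{4\log W_k},\ \frac1{10^4k\eta^2}\Big\}\Big\rfloor,$$
which is at least $1$ for large $m$. Lemma 3.2 gives (4).

The transcript up to $\tau_\sigma$ involves the outcomes of $\sigma$ on at most $K$ tasks. Reveal all $k$ of these outcomes when a task is first touched in $\sigma$. By the chain rule and Pinsker's inequality, replacing $\pi^i$ by $\pi$ changes the expectation of $F_{\sigma,a}\in[0,1]$ by at most $3\eta\sqrt{K/k}$.

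If $Q\le KL/100$, then (2), (3) and Lemma 3.1 bound the average success probability by $0.22+3\eta\sqrt{kK}\le0.25$. Hence $Q^*>KL/100=\Omega_k(m\min\{\eta^{-2},\log m\})$. $\square$

### C.2 PROOF OF THEOREM 5.2

Median elimination finds an arm within $\varepsilon$ of the best with probability $1-\delta$, using $O(m\varepsilon^{-2}\log(1/\delta))$ samples (Even-Dar et al., 2006). If $g$ is affine, its slope has absolute value at most $1/k$. Run median elimination $k$ times with $\delta=1/(4k)$, removing each winner and flipping outcomes if the slope is negative. With probability $3/4$, the $i$-th winner's mean is at least the $i$-th largest mean minus $\varepsilon$, for every $i$. The ensemble is then $\varepsilon$-optimal.

Suppose $g$ is not affine. Exhaustive evaluation gives the upper bound, by Hoeffding's inequality and a union bound.

For the lower bound, let $\nu:=\mathrm{Bernoulli}(1/2)$ and $G(x):=g(\sum_ix_i)$. Let $\psi\ne0$ be the component of $G$ orthogonal to all affine functions in $L^2(\nu^k)$. For small $\varepsilon$,
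$$f:=1+2\varepsilon\psi/\|\psi\|^2$$
is a density, and all its one-dimensional marginals are $\nu$. It raises the mean of $G$ by $2\varepsilon$, so every $\varepsilon$-optimal ensemble meets $\sigma$. Its second moment is $W=1+4\varepsilon^2/\|\psi\|^2$.

Apply Lemmas 3.1 and 3.2 with $K:=\lfloor\|\psi\|^2\log L/(16\varepsilon^2)\rfloor$. A strategy with budget at most $KL/100$ succeeds with average probability at most $0.22$. Since $KL=\Omega_g(m\log m/\varepsilon^2)$, the theorem follows. $\square$

### C.3 PROOF OF COROLLARY 5.1

Let $\nu$ be standard normal and let $\pi$ be the equicorrelated Gaussian law. Its covariance has the eigenvalue $1+(k-1)r$ once and the eigenvalue $1-r$ with multiplicity $k-1$. For $kr\le1/2$,
$$W=\big[(1-(k-1)^2r^2)(1-r^2)^{k-1}\big]^{-1/2}\le e^{k^2r^2}.$$
Take $K:=\lfloor\log L/(4k^2r^2)\rfloor$ and suppose $Q\le KL/100$. Let the test also output an arbitrary ensemble. By Lemmas 3.1 and 3.2, a random planted $\sigma$ is saturated with probability at most $0.22$.

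Let $R$ be the event that the test rejects the null hypothesis. The event that $R$ occurs and $\sigma$ is not saturated is determined by time $\tau_\sigma$. Apply (3) to this event, with the anchor in $G_1$, and average over $\sigma$:
$$\operatorname{avg}_\sigma P_\sigma(R)\le0.22+\operatorname{avg}_{a\in G_1}\mathbb E_0[M_a\mathbf 1_R]\le0.22+P_0(R)+\sqrt{2kL^{-3/4}} .$$
For large $m_0$ the last term is below $0.28$, so the two error probabilities sum to more than $1/2$. Therefore $Q>KL/100=\Omega(m\log m/(k^3r^2))$. $\square$
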